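# Lower Bounds for the Chaperones Algorithm on Typical Microclustering Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Microclustering models are commonly fitted with the chaperones algorithm, which can be steered by any data-dependent distribution over pairs of records. We prove limits on what this freedom can achieve. We consider $N$ records drawn from the entity-resolution model of Zanella et al. with a fixed number of fields, where field $f$ has about $N^{\alpha_f}$ equally likely categories and $\max_f\alpha_f<1<\sum_f\alpha_f$. With probability tending to one, the mixing time from the worst start is at least $\exp(N^\epsilon)$ for every chaperone distribution, and also for single-record Gibbs and split–merge samplers. This holds for the NBNB prior with fixed parameters, and for the NBNB and NBD priors with their original hyperpriors. For the NBNB prior with fixed parameters, even an exact posterior start is not enough. For each fixed $b\ge2$, a run of $N^b$ iterations reports at least $Nb^{-O(b)}$ links as nearly certain although their posterior probabilities tend to zero. For generic exponents and large $b$, uniform chaperones attain a mean squared error of $b^{-\Omega(b)}$ per record from this start, so the second bound is tight up to the constant in the exponent.

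## 1 Introduction

Bayesian entity resolution requires a prior that keeps clusters small and an algorithm that can explore the resulting posterior. Zanella et al. [1], following Miller et al. [2], supply both. Their priors are the negative binomial–negative binomial (NBNB) and negative binomial–Dirichlet (NBD) models. Their sampler, which later models also use [3], is the chaperones algorithm. It picks two records from a distribution that may depend on the data, and rearranges the clusters containing them. They suggest that this can mix better than Gibbs sampling or split–merge sampling [4]. We show that, on typical data from their own model in the regime of section 2, no choice of this distribution gives polynomial mixing.

We know of no published lower bound for the chaperones algorithm. The limits on microclustering in [5] are statistical rather than computational. Informed proposals for record linkage are analyzed in [6], and rapid mixing is classical for matchings with polynomially bounded weights [7]. The closest lower bounds are those of Tosh and Dasgupta [8], for the Gibbs sampler on specially constructed Gaussian mixture data, and those for the Metropolis process on planted cliques [9, 10]. Our bounds concern data generated by the model being fitted, and they allow proposals that depend arbitrarily on the data and the current state.

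We borrow several ideas. Studying a typical sample through a planted one follows [11]. Patterns near their threshold whose medium-sized pieces are unfavorable also drive circuit lower bounds for subgraph isomorphism [12]. Generic exponents play the role that irrational exponents play in [13]. The deletion, second-moment, bottleneck, and path methods are standard [14, 15].

In section 2, we define the model and a class of local samplers. In section 3, we state our results. The appendices contain the proofs.

## 2 Local Samplers for Microclustering

Given $N$, the NBNB model with fixed parameters assigns to a partition $C$ of $[N]$ the probability

$$P(C)\propto\Gamma(|C|+a)\,\beta^{|C|}\prod_{c\in C}\frac{\Gamma(|c|+r)}{\Gamma(r)},\tag{1}$$

where $a,r,\beta>0$ [1]. Each record has $F$ categorical fields. Independently for each cluster and field $f$, a probability vector is drawn from a Dirichlet distribution with concentration $\delta_f>0$ and uniform base measure on $D_f$ categories. The cluster's values in that field are independent draws from this vector. We take $D_f=\lceil N^{\alpha_f}\rceil$, where

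$$0<\alpha_f<1\ \text{ for all } f\qquad\text{and}\qquad\bar\alpha:=\sum_{f=1}^F\alpha_f>1.\tag{2}$$

No single field has enough categories to identify an entity, but the fields together do. Two fields with $N^{2/3}$ categories each are an example. Until section 3.4, the parameters $a,r,\beta,F,\delta_f,\alpha_f$ are fixed, and constants may depend on them.

The data are drawn from this model, and $\pi$ denotes the posterior over partitions. "With high probability" means with probability tending to one as $N\to\infty$.

A *sampler* is a Markov chain each of whose steps leaves $\pi$ invariant. Its transition probabilities may depend on the data and on time in any way. It is *$J$-local* if, at every step, the members of each cluster end up in at most $J$ clusters. Its *mixing time* is the first time at which its law is within total variation distance $1/4$ of $\pi$ from every start.

An iteration of the chaperones algorithm draws records $i\neq j$, lying in clusters $c_i$ and $c_j$. It then updates each record of $c_i\cup c_j$ from its conditional posterior, given the partition of the other records and the set $c_i\cup c_j$. This set ends up in at most two clusters, so the algorithm is 2-local for every chaperone distribution. So are single-record Gibbs updates, split–merge moves, and informed versions of either. Any joint update of $J-1$ records is $J$-local.

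## 3 Limits of Local Samplers

### 3.1 Mixing Time

**Theorem 1.** *For the model of section 2, there is an $\epsilon>0$ such that, with high probability over the data, every $N^\epsilon$-local sampler has mixing time at least $\exp(N^\epsilon)$.*

To see the obstruction, take $F=2$ and view each record as an edge joining its two values. By chance, the data contain large sets of unrelated records in which values are heavily shared, although every small subset is nearly a forest. Such a set is far more plausible as one cluster, or as separate records, than in a partly assembled state. A local sampler cannot move between the first two explanations without visiting the third.

### 3.2 Linkage Probabilities

A bad starting point might never arise in practice. We therefore give the sampler an exact draw $C_0\sim\pi$ and ask only for pairwise summaries. Let $\pi_{ij}$ be the posterior probability that records $i$ and $j$ share a cluster. Let $\hat\pi_{ij}$ be the fraction of $C_0,\dots,C_{T-1}$ in which they do.

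**Theorem 2.** *For the model of section 2, there are constants $\epsilon,L>0$ with the following property. Let $2\le b\le\epsilon\log N/\log\log N$ and $T\le N^b$, and run any $b$-local sampler from $C_0\sim\pi$. With high probability over the data and the run, at least $Nb^{-Lb}$ disjoint pairs of records satisfy*

$$\hat\pi_{ij}\ge1-N^{-\epsilon}\qquad\text{and}\qquad\pi_{ij}\le N^{-\epsilon}.$$

Thus every run of polynomial length assigns near certainty to implausible links involving a positive fraction of the records. Some such links survive for $N^{\Omega(\log N/\log\log N)}$ iterations.

### 3.3 A Matching Upper Bound

Define the error per record by

$$\operatorname{Err}(T)=\frac1N\sum_{i<j}\mathbb E\big[(\hat\pi_{ij}-\pi_{ij})^2\big].$$

Independent posterior draws would give $\operatorname{Err}(T)=O(1/T)$. In contrast, theorem 2 gives $\liminf_N\operatorname{Err}(T)\ge b^{-Lb}$ for fixed $b\ge2$, any $T\le N^b$, and any chaperone distribution.

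We call the exponents *generic* if no combination $\sum_f n_f\alpha_f$ with nonnegative integer coefficients is a positive integer. Almost every choice is generic, as is a common irrational value.

**Theorem 3.** *Consider the model of section 2 with generic exponents. Run the chaperones algorithm from $C_0\sim\pi$, choosing the chaperones and the order of updates uniformly at random. There is an $\epsilon>0$ such that, for every sufficiently large fixed $b$,*

$$\limsup_{N\to\infty}\operatorname{Err}(\lfloor N^b\rfloor)\le b^{-\epsilon b}.$$

In this setting, the number of iterations needed to reach a small fixed error $\eta$ is therefore

$$N^{\Theta(\log(1/\eta)/\log\log(1/\eta))},$$

both for uniform chaperones and for the best 2-local sampler. Tuning can change only the constant in the exponent.

### 3.4 Random Hyperparameters and the NBD Model

In the experiments of [1], the number of clusters has a negative binomial prior with mean and standard deviation $N/2$. We take its parameters to be $q=1-2/N$ and $a=1/q$, which give these moments before truncation. Cluster sizes are drawn independently from a random distribution $\mu$. In the NBNB model, $\mu$ is truncated negative binomial, with fixed gamma and beta priors on its parameters. In the NBD model, $\mu$ is Dirichlet, with fixed concentration and a geometric base measure. The $\delta_f$ are $\mathrm{Gam}(1,1)$ variables, either shared or independent. The joint law is conditioned on there being $N$ records.

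**Theorem 4.** *Theorem 1 also holds for each of these two models, with fields as in section 2 and data drawn from the model. The sampler may include the hyperparameters in its state.*

## 4 Summary

In the regime of equation 2, microclustering posteriors have bottlenecks that no chaperone distribution removes. For the NBNB model with fixed parameters and generic exponents, we also determined the order of the polynomial degree needed to estimate linkage probabilities from an exact start. The results are asymptotic and the constants are not optimized, so they do not rule out large practical gains from good chaperones. They also do not describe runs started from the all-singleton partition. They do show that, in this regime, a sampler with polynomial mixing time must be able to break one cluster into polynomially many pieces in a single step.

## A Estimates for the Prior and Posterior

In this appendix, we reduce posterior calculations to a score on sets of records. Throughout, $N$ is large, $2\le m\le\sqrt N$, and $(n)_s$ is a falling factorial.

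For a nonempty set $A$ of records, let $d_f(A)$ be its number of distinct values in field $f$. Define

$$V(A)=\sum_f\alpha_fd_f(A),\qquad G(A)=\sum_f\alpha_f\big(|A|-d_f(A)\big)-(|A|-1).$$

Then $G(A)=(\bar\alpha-1)|A|-V(A)+1$, and singletons have score zero. For a partition $\sigma$, put $G(\sigma)=\sum_{B\in\sigma}G(B)$.

Suppose a cluster has $l$ records, of which $n$ have a given value in field $f$. The next record has that value with probability $(n+\delta_f/D_f)/(l+\delta_f)$. Hence, for $|A|\le m$, the probability $\mathcal L(A)$ of the values in $A$, given that they come from one cluster, satisfies

$$m^{-O(|A|)}N^{-V(A)}\le\mathcal L(A)\le N^{-V(A)}.\tag{3}$$

The upper bound holds for all $\delta_f$. The lower bound holds for fixed $\delta_f$, and also uniformly for $\delta_f\in[1/m,m]$.

The same rule shows that, in a cluster of size $s$, $d_f$ is dominated by a sum of independent Bernoulli variables with total mean at most $1+\delta_f(1+\log s)$. We will use the fact that such a sum with mean $\theta$ reaches an integer $v$ with probability at most $(e\theta/v)^v$.

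Choose $z\in(0,1)$ so that $\nu_s=\beta z^s\Gamma(s+r)/(\Gamma(r)s!)$ sums to one over $s\ge1$. This distribution has an exponential moment. Following [3], the *renewal scheme* draws sizes $N_1,N_2,\dots$ independently from $\nu$. If some partial sum equals $N$, it assigns the records uniformly to clusters of those sizes.

For a tuple $u$ of $m$ distinct records, let $C|_u$ be the partition of $[m]$ induced by $C$.

**Lemma 1.** *There is a constant $\rho>0$ for which the following hold.*

*(a) The prior probability of $|C|<\rho N$ is $e^{-\Omega(N)}$. Off this event, the prior has bounded density with respect to the renewal scheme.*

*(b) For every tuple $u$ and partition $\sigma$ of $[m]$, $P(C|_u=\sigma)\le m^{O(m)}N^{|\sigma|-m}$.*

*(c) If $C'$ is obtained from $C$ by cutting a cluster $c$ of size $m$ into the blocks of $\sigma$, then*

$$m^{-O(m)}N^{G(c)-G(\sigma)}\le\frac{\pi(C)}{\pi(C')}\le m^{O(m)}N^{G(c)-G(\sigma)},$$

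*where the upper bound requires $|C|\ge\rho N$.*

*Proof.* The renewal scheme produces a partition with $K$ clusters with probability $(K!/N!)\prod_c|c|!\,\nu_{|c|}$. Equation 1 reweights this by $\Gamma(K+a)/K!=\Theta(K^{a-1})$. By the renewal theorem, the probability of hitting $N$ tends to $1/\mathbb E[N_1]$. For $\rho=1/(2\mathbb E[N_1])$, Chernoff's bound shows that hitting $N$ with $K<\rho N$ has probability $e^{-\Omega(N)}$. The normalizing constant is therefore $\Theta(N^{a-1})$, which gives (a).

Given the sizes, the probability that $C|_u=\sigma$ is

$$\frac1{(N)_m}\sum_{(k_B)\text{ distinct}}\ \prod_{B\in\sigma}(N_{k_B})_{|B|}.$$

Extend the sum to all distinct indices in $[N]$. Under the renewal scheme, its mean is at most $N^{|\sigma|}\prod_B\mathbb E[N_1^{|B|}]\le N^{|\sigma|}m^{O(m)}$. Part (b) follows from (a), because $(N)_m\ge(N/2)^m$ and $e^{-\Omega(N)}\le N^{-m}$.

For (c), the prior ratio is $m^{\pm O(m)}$ divided by a product of $|\sigma|-1$ numbers between $|C|+a$ and $N+a$. Multiply this by the likelihood ratio from equation 3. ∎

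A *pattern* on $[m]$ is a list of $F$ partitions of $[m]$. A *copy* of it is a tuple of $m$ distinct records whose agreements in field $f$ are given exactly by the $f$th partition, for each $f$. A pattern determines $d_f$, $V$, and $G$ on subsets of $[m]$.

**Lemma 2.** *For every pattern and every partition $\sigma$ of $[m]$,*

$$\mathbb E\sum_{\text{copies }u}\pi(C|_u=\sigma)\le m^{O(m)}N^{1+G(\sigma)-G([m])}.$$

*Proof.* The data and a posterior draw have the same joint law as the data and the true partition. The left side is thus the expected number of copies on which the true partition induces $\sigma$.

There are at most $N^m$ tuples, and lemma 1(b) bounds the probability that one induces $\sigma$. At most $\prod_fD_f^{d_f([m])}\le2^{Fm}N^{V([m])}$ assignments of values make it a copy. By equation 3, each has conditional probability at most $\prod_BN^{-V(B)}$. The total exponent of $N$ is

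$$|\sigma|+V([m])-\sum_BV(B)=1+G(\sigma)-G([m]).\qquad∎$$

## B Proofs of the Lower Bounds

Put $\lambda=(1-\max_f\alpha_f)/2$. Both lower bounds use the following patterns.

**Lemma 3.** *There are constants $\zeta\in(0,\lambda)$, $\Lambda$, and $k_0$ such that, for every integer $k\ge k_0$, some pattern on $[m]$ with $k<m\le\Lambda k$ satisfies:*

*(i) $G(A)\le-\zeta(|A|-1)$ for every nonempty $A$;*

*(ii) $G(A)\le-\lambda(|A|-1)$ if $1\le|A|\le k$;*

*(iii) $G(A)\le G([m])-\zeta$ if $k<|A|<m$;*

*(iv) $G([m])\ge-\lambda k/20$.*

We deduce theorems 1 and 2 now and construct the patterns afterward.

Fix such a pattern and put $y=\lambda k/20$. There is a constant $\epsilon_0>0$ such that, if $y\ge2$ and $k\le N^{\epsilon_0}$, then $m\le\min(\sqrt N,\min_fD_f/2)$ and every factor $m^{O(m)}$ below is at most $N^{y-1}$. We only use such $k$.

For a copy $u$, let $S_u$ be the set of partitions $C$ for which $C|_u$ has a block of size greater than $k$. Let $\partial_u$ be the set of $C\notin S_u$ for which $C|_u$ has at most $m-k/2$ blocks.

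A $(k/2)$-local step that leaves $S_u$ must land in $\partial_u$. Indeed, the large block is spread over at most $k/2$ blocks, and there are fewer than $m-k$ other elements.

On $\partial_u$, property (ii) gives $G(C|_u)\le-10y$. For every $C$, property (i) gives $G(C|_u)\le0$. Summing lemma 2 over at most $m^m$ partitions and using (iv), we obtain

$$\mathbb E[\text{number of copies}]\le N^{2y},\qquad\mathbb E\sum_u\pi(\partial_u)\le N^{-8y}.\tag{4}$$

*Proof of theorem 1.* Choose $0<\epsilon<\min(\epsilon_0,\zeta/3)$ and $k=2\lceil N^\epsilon\rceil$. So that appendix D can reuse the argument, we list what it needs from the model. There are events $\mathcal G$, about the data, and $\mathcal H$, about the partition and the $\delta_f$, which both hold with high probability and satisfy:

- **(F1)** Lemma 2 holds with the indicator of $\mathcal G$ inside the expectation.
- **(F2)** On $\mathcal H$, there are at least $N/\log N$ singleton clusters.
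- **(F3)** Every copy has $\pi(u\text{ is a cluster})\ge m^{-O(m)}N^{G([m])}\pi(E_u)$, where $E_u$ is the event that $\mathcal H$ holds and all records of $u$ are singleton clusters.

For fixed parameters, let $\mathcal G$ be the sure event and $\mathcal H$ the event in (F2). The latter has high probability by lemma 1(a) and the law of large numbers. Lemma 1(c) gives (F3).

We first find a copy among the true singletons. Condition on a true partition and values of $\delta_f$ in $\mathcal H$. The singleton records are independent and uniform. Form $m$ disjoint groups of them, each of size $n\ge N/m^2$. Let $Y$ count the copies whose $l$th record lies in the $l$th group for every $l$.

The probability that independent uniform records have the pattern restricted to $A$ is

$$\psi_A=\prod_f\frac{(D_f)_{d_f(A)}}{D_f^{|A|}}\ge2^{-F|A|}N^{-G(A)-|A|+1}.$$

By symmetry among the categories, two tuples that share exactly the positions in $A$ are both copies with probability $\psi_{[m]}^2/\psi_A$. Property (i) therefore gives

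$$\frac{\operatorname{Var}[Y]}{\mathbb E[Y]^2}\le\sum_{A\ne\emptyset}\frac1{n^{|A|}\psi_A}\le\big(1+2^Fm^2N^{-\zeta}\big)^m-1\to0,$$

since $m^3=o(N^\zeta)$. So, with high probability, the true state lies in $E_u$ for some copy $u$.

Next, we bound posterior probabilities. Given the data, the true state has law $\pi$. By equation 4 and (F1), the probability that $\mathcal G$ holds and the true state lies in some $E_u$ with $\pi(E_u)<N^{-3y}$ is at most $N^{2y}N^{-3y}\to0$. Combining this with (F3), property (iv), and Markov's inequality, we find with high probability a copy $u$ such that

$$\pi(S_u^c)\ge N^{-3y},\qquad\pi(S_u)\ge N^{-5y},\qquad\pi(\partial_u)\le N^{-7y}.$$

Finally, consider any $N^\epsilon$-local sampler. In stationarity, a step leaves $S_u$ with probability at most $\pi(\partial_u)$, and it enters $S_u$ exactly as often as it leaves. Let $S$ be whichever of $S_u$ and $S_u^c$ has posterior probability at most $1/2$. Started from $\pi(\cdot\mid S)$, the sampler is outside $S$ at time $t$ with probability at most

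$$t\,\pi(\partial_u)/\pi(S)\le tN^{-2y}.$$

For $t<N^{2y}/4$, its distance from $\pi$ therefore exceeds $1/4$. By convexity, the same is true for some deterministic start. Since $N^{2y}/4\ge\exp(N^\epsilon)$ for large $N$, the theorem follows. ∎

*Proof of theorem 2.* Take $k=\lceil L_1b\rceil$, with the constant $L_1$ large enough that $k\ge\max(k_0,2b)$ and $y\ge b$. Then $m=O(b)$. If $\epsilon\le\zeta/4$ is small enough, every factor $m^{O(m)}$ below is at most $N^{\zeta/10}$.

The data and $C_0$ have the joint law of the model. In the renewal scheme, each of the first $\lfloor\rho N\rfloor$ clusters is independently a copy of our pattern with probability at least $m^{-O(m)}$, by equation 3 and the formula for $\nu_m$. By Chebyshev's inequality and lemma 1(a), with high probability at least

$$Nm^{-O(m)}\ge N^{1-\zeta/10}$$

clusters of $C_0$ are copies. Call them *initial copies*.

By equation 4, the probability that any $C_t$ with $t<T$ belongs to any $\partial_u$ is at most $N^{b-8y}\to0$. Hence, with high probability, the run stays in $S_u$ for every initial copy $u$.

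Let $\chi_u$ be the fraction of times at which $C_t\in S_u$ but $u$ is not contained in one cluster. At such times, (i) and (iii) give $G(C_t|_u)\le G([m])-\zeta$. Lemma 2 and stationarity yield

$$\mathbb E\sum_u\chi_u\le m^{O(m)}N^{1-\zeta}.\tag{5}$$

Let $\xi_u$ be the posterior probability that some two records of $u$ share a cluster. Property (i) and lemma 2 give $\mathbb E\sum_u\xi_u\le m^{O(m)}N^{1-\zeta-G([m])}$. For every data set and every copy, cutting $u$ into singletons in lemma 1(c) gives

$$\pi\big(u\text{ is a cluster},\ |C|\ge\rho N\big)\le m^{O(m)}N^{G([m])}.$$

Multiplying these bounds,

$$\mathbb E\Big[\mathbf 1\{|C_0|\ge\rho N\}\sum_{u\text{ initial}}\xi_u\Big]\le m^{O(m)}N^{1-\zeta}.\tag{6}$$

By equations 5 and 6 and Markov's inequality, $\sum_{u\text{ initial}}(\chi_u+\xi_u)\le N^{1-3\zeta/4}$ with high probability. All but $N^{1-\zeta/2}$ initial copies then have $\chi_u,\xi_u\le N^{-\zeta/4}$. Choosing one pair from each of these gives $Nm^{-O(m)}\ge Nb^{-Lb}$ disjoint pairs with the stated properties. ∎

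*Proof of lemma 3.* Define $\tau>0$ by $(1+\tau)\max_f\alpha_f=1-\lambda$. Choose an integer $\ell$ with $\bar\alpha(1-2/\ell)>1$, and a multiple $\Lambda$ of $\ell$ with $2^Fe\ell(\ell/\Lambda)^\tau<1$. Give each of $M=\Lambda k$ elements an independent uniform value from $[M/\ell]$ in each field.

Call a set $A$ of size $s\in\{2,\dots,k\}$ *dense* if $\sum_f(s-d_f(A))>(1+\tau)(s-1)$. Reveal its $Fs$ values one at a time. Each repeats an earlier value of its field with conditional probability at most $s\ell/M$, and a dense set needs at least $s+\lfloor\tau(s-1)\rfloor$ repeats. The expected number of dense sets is thus at most

$$\sum_{s=2}^k\Big(\frac{eM}s\Big)^s2^{Fs}\Big(\frac{s\ell}M\Big)^{s+\lfloor\tau(s-1)\rfloor}\le\sum_{s\ge2}(2^Fe\ell)^s\Big(\frac\ell\Lambda\Big)^{\lfloor\tau(s-1)\rfloor}=O(1).$$

Fix an outcome with $O(1)$ dense sets and delete one element from each. The remaining set $W$ satisfies (ii). For large $k$, it has at least $M(1-1/\ell)$ elements, so $G(W)\ge\bar\alpha M(1-2/\ell)-M>0$.

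Put $\zeta=\lambda/(80\Lambda)$. The set $W$ violates the inequality in (i). Take a minimal nonempty subset that violates it, which by (ii) has more than $k$ elements. Remove one element to obtain $W_1$. All nonempty subsets of $W_1$ satisfy (i). Removing an element lowers $G$ by at most $F$, so $G(W_1)\ge-\zeta M-F$. For large $k$, this and (ii) exclude $|W_1|=k$, so $|W_1|>k$.

Among subsets of $W_1$ with more than $k$ elements, let $W_2$ maximize $G(A)-\zeta|A|$. Its pattern inherits (i) and (ii). Maximality gives (iii), and also

$$G(W_2)\ge G(W_1)-\zeta M\ge-\lambda k/40-F\ge-\lambda k/20$$

for large $k$, which is (iv). ∎

## C Proof of the Upper Bound

In this appendix, we prove theorem 3. Let $Q$ be the transition matrix of one iteration. Given the chaperones and the set $c_i\cup c_j$, each update is an orthogonal projection in $L^2(\pi)$. Every order is as likely as its reverse, so $Q$ is reversible.

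Put

$$v=\Big\lfloor\frac{b-1}{4+1/(\bar\alpha-1)}\Big\rfloor,$$

and assume $v\ge F+2$. Implied constants may now depend on $v$ unless we say otherwise.

Call a set $c$ *simple* if $|c|\le v^2$ and $V(c)\le v$. For a simple set, let $\sigma_c$ be a partition of $c$ that maximizes $G$, with ties broken by a rule depending only on the pattern. Passing to a strictly coarser partition changes $G$ by $\sum_fn_f\alpha_f-n_0$, for bounded integers $n_f\ge0$ and $n_0\ge1$. By genericity, there is a $g>0$, depending on $v$, such that every strict refinement or strict coarsening of $\sigma_c$ has score at most $G(\sigma_c)-g$.

Suppose $i$ and $j$ share a cluster $c$ of $C$. Their link is *exceptional* if $c$ is not simple or $|C|<\rho N$. Otherwise, it is *firm* if they lie in the same block of $\sigma_c$, and *loose* if they do not.

By lemma 1(b), $\mathbb E\sum_{i<j}\pi_{ij}=O(N)$. Given the data, $\hat\pi_{ij}$ has mean $\pi_{ij}$ and variance at most $\pi_{ij}(1-\pi_{ij})$. Pairs with $\pi_{ij}\ge1-N^{-g/2}$ therefore contribute $o(1)$ to the error. For the remaining pairs, we bound the variance by the second moment. This is at most three times the sum of the second moments of the fractions of time that the link is exceptional, firm, and loose. For the first two types, we bound the second moment by the mean.

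**Exceptional links.** By lemma 1(a) and the Bernoulli bound in appendix A, their expected number divided by $N$ is at most

$$L_2\Big(\sum_{s>v^2}s^2\nu_s+v^4\Big(\frac{L_2\log v}v\Big)^v\Big)+o(1),$$

where $L_2$ does not depend on $v$. For large $v$, this is at most $v^{-v/2}+o(1)$.

**Firm links.** Such a link lies in a set $A$ of at most $v^2$ records such that $G(\sigma)\le G(A)-g$ for every partition $\sigma\ne\{A\}$ of $A$. If $\pi_{ij}<1-N^{-g/2}$, then $A$ is split with posterior probability greater than $N^{-g/2}$. There are finitely many patterns to consider. By lemma 2, the expected number of such sets is $O(N^{1-g}/N^{-g/2})=o(N)$, so firm links contribute $o(1)$.

**Loose links.** Fix the data and a pair $i,j$. Let $U$ be the set of partitions in which their link is loose. The relevant second moment is $\langle\mathbf 1_U,h\rangle_\pi$, where

$$h=\frac1{T^2}\sum_{s,t<T}Q^{|s-t|}\mathbf 1_U.$$

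For $\omega\in[-1,1]$, summing geometric series shows that $T^{-2}\sum_{s,t}\omega^{|s-t|}$ has absolute value at most $\min\{1,4/(T(1-\omega))\}$. Hence

$$\|h\|_\pi^2\le\pi(U),\qquad\langle h,(I-Q)h\rangle_\pi\le4\pi(U)/T.\tag{7}$$

For $C\in U$, let $\phi(C)$ be the result of cutting the cluster $c$ containing $i$ and $j$ into the blocks of $\sigma_c$. Join $C$ to $\phi(C)$ by a path that splits off one block at a time.

The partition $\sigma_c$ minimizes $\sum_B(V(B)-1)$. Each term is at least $\bar\alpha-1>0$, and the minimum is at most $V(c)-1\le v$. Thus $|\sigma_c|\le v/(\bar\alpha-1)$. At each stage of the path, the corresponding sum is at most $v+V(c)-1$, so the score is at least $G(c)-v$. By lemma 1(c), each partition on the path has posterior probability $\Omega(N^{-v}\pi(C))$.

Consider a step that splits a cluster $R\subseteq c$ into $B$ and $R\setminus B$. One iteration can make this step as follows.

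1. One chaperone is drawn from $R\setminus B$ and one from $B$, and they are updated first and second. This has probability $\Omega(N^{-2})$.
2. The first stays and the second leaves. By lemma 1(c), these events have probabilities $\Omega(N^{-1})$ and $\Omega(N^{1-F})$.
3. Each other record chooses its intended side. It does so with probability at least a constant times $\prod_fN^{-\alpha_f}$, where the product is over the fields in which its value is absent from the other records on that side. A value can be absent in this way at most once per side and field, so these choices have joint probability $\Omega(N^{-2v})$.

The step therefore has probability $\Omega(N^{-3v})$, and its stationary flow is $\Omega(N^{-4v}\pi(C))$.

Any step is used by $O(N^{v/(\bar\alpha-1)})$ paths, because $C$ is recovered by merging at most $v/(\bar\alpha-1)$ clusters. The Cauchy–Schwarz inequality along the paths, the choice of $v$, and equation 7 give

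$$\sum_{C\in U}\pi(C)\big(h(C)-h(\phi(C))\big)^2=O(N^{b-1})\,\langle h,(I-Q)h\rangle_\pi=O(\pi(U)/N).$$

Two more applications of Cauchy–Schwarz yield

$$\langle\mathbf 1_U,h\rangle_\pi\le O(N^{-1/2})\,\pi(U)+\sqrt{\Delta_{ij}\,\pi(U)},\tag{8}$$

where

$$\Delta_{ij}=\sum_{C'}\frac{\pi(\phi^{-1}(C'))^2}{\pi(C')}=\sum_{C\in U}\frac{\pi(C)}{\pi(\phi(C))}\,\pi\big(\phi^{-1}(\phi(C))\big).$$

Group the last sum by the cluster $c$. For a fixed $c$, the sets $\phi^{-1}(\phi(C))$ are disjoint. Each of their members is coarser than $\phi(C)$ and links $i$ to $j$, so it induces a strict coarsening of $\sigma_c$ on $c$. By lemma 1(c), the contribution of $c$ is at most

$$O\big(N^{G(c)-G(\sigma_c)}\big)\,\pi\big(C|_c\text{ is strictly coarser than }\sigma_c\big).$$

Summing over the finitely many patterns and applying lemma 2 gives $\mathbb E\sum_{i<j}\Delta_{ij}=O(N^{1-g})$. Since $\pi(U)\le\pi_{ij}$, equation 8 and Cauchy–Schwarz show that loose links contribute $O(N^{-1/2}+N^{-g/2})$ to the error.

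Combining the three types, $\limsup_N\operatorname{Err}(\lfloor N^b\rfloor)\le3v^{-v/2}$. Because $v=\Theta(b)$, theorem 3 follows. ∎

## D Proof for Random Hyperparameters

To prove theorem 4, we verify (F1)–(F3) for the value of $m$ used in the proof of theorem 1. This value has order $N^\epsilon$, and the constants in $m^{O(m)}$ below do not depend on $\epsilon$. The bottleneck argument there is unchanged if the state includes hyperparameters.

Since $q=1-2/N$ and $a=1+O(1/N)$, the prior probability of $K$ clusters, before conditioning on $N$, is $\Theta(1/N)$ uniformly for $1\le K\le N$. In both models, $\mu$ almost surely has $\mu_1>0$ and an exponential moment. For the NBD model, the latter follows from $\mathbb E[\mu_s]$ being geometric.

By the renewal theorem and Fatou's lemma, sizes drawn independently from a prior draw of $\mu$ hit $N$ with probability bounded away from zero. The conditioned model thus has bounded density with respect to this scheme. Consequently, with high probability, the largest cluster has size $M_N\le\log^2N$ and there are at least $N/\log N$ singletons.

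**Conditions (F2) and (F3).** Let $\mathcal H$ be the event that there are at least $N/\log N$ singletons, that every $\delta_f$ lies in $[1/m,m]$, and that $\mathbb E[\mu_m\mid C]\ge m^{-m}$.

For the NBD model, conjugacy gives $\mathbb E[\mu_m\mid C]\ge e^{-O(m)}/N$, so the last requirement holds for all $C$ when $N$ is large. For the NBNB model, $\mu_m\ge2m^{-m}$ with high probability. By Markov's inequality, this event has conditional probability at least $1/2$ given $C$, with high probability. Thus $\mathcal H$ has high probability in both models, and (F2) holds.

Merging $m$ singletons of $C$ multiplies its marginal prior probability by

$$\frac{\Gamma(|C|-m+1+a)}{\Gamma(|C|+a)}\,q^{1-m}\,m!\ \mathbb E[\mu_m\mu_1^{-m}\mid C]\ \ge\ (N+a)^{1-m}\,\mathbb E[\mu_m\mid C].$$

Combining this with equation 3 and integrating over $E_u$ gives (F3).

**Condition (F1).** Let $\mathcal G$ be the event that no $m+1$ records are identical. For a large fixed $j$, the probability that some $j$ records from different clusters are identical is at most $N^{j-\bar\alpha(j-1)}\to0$. Together with $M_N\le\log^2N$, this shows that $\mathcal G$ has high probability.

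On $\mathcal G$, a cluster of size greater than $m^{3F+1}$ has more than $m^3$ distinct values in some field. If $\delta_f\le m^2$, the Bernoulli bound in appendix A shows that this has probability at most $e^{-m^3}$ for a given cluster and field. Since $P(\delta_f>m^2)=e^{-m^2}$,

$$P\big(\mathcal G,\ M_N>m^{3F+1}\big)\le Fe^{-m^2}+FNe^{-m^3}\le N^{-(F+1)m}.$$

This event contributes at most $N^{-Fm}$ to the expected count in lemma 2, which is below the bound claimed there.

When $M_N\le m^{3F+1}$, exchangeability gives

$$P\big(C|_u=\sigma\mid\text{cluster sizes}\big)\le\Big(\frac{M_N}{N-m}\Big)^{m-|\sigma|}\le m^{O(m)}N^{|\sigma|-m}.$$

This replaces lemma 1(b). The rest of the proof of lemma 2 uses only the upper bound in equation 3, which holds for every value of $\delta_f$. Hence (F1) holds, and theorem 4 follows. ∎
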